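# Shortest Runs of the Relaxed Cutting Plane Method for Linear Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed cutting plane method of Wu, Fang, and Lin keeps all its cuts and may add any constraint violated by more than a tolerance $\delta$. This paper determines how much can be gained by choosing that constraint well. We consider feasible programs with normalized data and a bounded first subproblem, and we break ties lexicographically. For each fixed number $n\ge2$ of variables, the worst-case length of the shortest run has exact order $\log^{n-1}(1/\delta)$. The lower bound comes from programs on $[0,1]$, depending on $\delta$, on which all runs have the same iterates, even if many cuts are added at once. The upper bound is attained by two idealized rules, one of which adds a single cut per iteration. A second construction forces at least $3^{\lfloor (n-1)/5\rfloor}$ iterations for all tolerances in any prescribed interval $[\delta_0,\delta_1]\subset(0,\gamma n^{-2}]$, where $\gamma$ is an absolute constant. With zero tolerance, $n$ well-chosen cuts would solve each of these programs.

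**Key Words:** Linear semi-infinite programming, cutting plane method, selection rules, lower bounds.

## 1 Introduction

We study the linear semi-infinite program

$$(LSIP)\qquad \min\ c^Tx\quad \text{s.t.}\quad f(t)^Tx\ge g(t),\ \ \forall t\in T,\qquad x\ge0,$$

where $x\in R^n$, $T$ is a compact metric space, and $f$ and $g$ are continuous. The violation of constraint $t$ at $x$ is

$$\ell_t(x)=g(t)-f(t)^Tx. \tag{1}$$

A cutting plane method solves the subproblem $(LP_k)$ obtained by replacing $T$ with a subset $T_k$, and then adds a constraint violated by the solution $x^k$. The classical method (Refs. 1–3) adds a most violated constraint. Wu, Fang, and Lin (Ref. 4) allow any $t$ with $\ell_t(x^k)>\delta$, and stop when there is none. They prove finite termination under boundedness and nondegeneracy assumptions. In their experiments a simple grid search needs fewer iterations than the classical choice, and they point out that this search is rudimentary. It is natural to ask how fast the method becomes with the best possible choice.

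For $\delta=0$ the answer is known. Suppose that $n$ of the constraints determine the optimal solution, as happens in a finite linear program with lexicographic tie-breaking. Every nonoptimal iterate violates one of them, so $n$ well-chosen cuts suffice. This observation underlies Clarkson's algorithms (Ref. 5). It fails for $\delta>0$, since the useful constraints may be violated too slightly to be admissible.

Known convergence rates concern particular choices of cuts and need further assumptions, such as strong convexity (Ref. 6) or regularity at the solution (Ref. 7). The slow examples for Kelley's method (Refs. 8 and 9) and for the double oracle method (Ref. 10) also concern a particular choice, the deepest cut or the best response. The lower bounds of Refs. 11 and 12 hold for every choice, because no small set of cuts gives a good approximation. For a finite linear program, an argument of that kind cannot give more than $n$.

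In this paper we show that the worst-case length of the shortest run has exact order $\log^{n-1}(1/\delta)$ for each fixed $n\ge2$, under the normalization and tie-breaking of Section 2. Hence, for $n\ge3$, no selection rule guarantees $O(\log(1/\delta))$ iterations. We also show that no rule guarantees a number of iterations polynomial in $n$ and $1/\delta$. These statements cover rules that know the whole program, use randomness, or add many admissible cuts at once. We know of no earlier lower bound of this kind for a method that keeps all its cuts.

Our lower bounds leave the rule only one admissible cut in each iteration. The same principle was used for the active-set method in Refs. 13 and 14, and Ref. 14 also places iterates over a parabola. Repeating a lower-dimensional run inside a higher-dimensional one goes back to Klee and Minty (Ref. 15). The additional difficulty here is that a cut, once added, can never be used again.

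Section 2 fixes the setting, and Section 3 gives an example in two variables. The lower and upper bounds are proved in Sections 4 and 5. Section 6 treats wide ranges of tolerances, and Section 7 contains concluding remarks.

## 2 Runs and Forced Chains

Norms are Euclidean, logarithms have base 2, and $e=(1,\dots,1)^T$. Let $P_k$ be the feasible domain of $(LP_k)$. Write $x\prec x'$ if $(c^Tx,x_1,\dots,x_n)$ is lexicographically smaller than $(c^Tx',x'_1,\dots,x'_n)$. Given $\delta>0$ and $t_1\in T$, the scheme is as follows.

**Step 1:** Set $k=1$ and $T_1=\{t_1\}$.

**Step 2:** Let $x^k$ be the $\prec$-least point of $P_k$.

**Step 3:** Call $t$ *admissible* if $\ell_t(x^k)>\delta$. If no $t$ is admissible, stop. Otherwise, form $T_{k+1}$ by adding a nonempty set of admissible points to $T_k$.

**Step 4:** Increase $k$ by one and return to Step 2.

The *length* of a run is the number of iterations in which points are added. Ref. 4 adds one point at a time, and we call such a run *single-cut*.

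A program, together with $t_1$, is *normalized* if it is feasible, $\|f(t)\|\le1$ on $T$, and $P_1$ lies in the unit ball. Boundedness of $P_1$ is assumption (A1) of Ref. 4, and the two unit bounds only fix the scale of $\delta$. Define

$$S_n(\delta)=\sup\ \{\text{length of the shortest single-cut run}\}, \tag{2}$$

where the supremum is over all normalized programs in $n$ variables.

A *forced chain* of length $N$ in $R^n$ consists of a vector $c>0$, affine functions $\ell_1,\dots,\ell_N$ called cuts, and points $x^1=0,x^2,\dots,x^{N+1}$ such that:

(F1) $x^k$ is the unique minimizer of $c^Tx$ subject to $x\ge0$ and $\ell_i(x)\le0$ for $i<k$;

(F2) $\ell_k(x^k)>0$, and $\ell_k(x^k)>\ell_k(x^j)$ for all $j<k$.

By (F1), $\ell_k(x^j)\le0$ for $j>k$. Each cut can therefore be scaled so that it is admissible at its own point only.

**Lemma 2.1:** Let $0<\delta_0\le\delta_1$. Suppose that a forced chain has $e^Tx^k<1$ and $\|\nabla\ell_k\|\le1$ for all $k$, and that

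$$\ell_k(x^k)>\delta_1,\qquad \ell_k(x^j)\le\delta_0\quad(j<k). \tag{3}$$

Then there is a normalized program, with $T=[0,1]$ and $C^\infty$ data, on which every run with $\delta\in[\delta_0,\delta_1]$ has the iterates $x^1,\dots,x^{N+1}$. Each subproblem has a unique optimal solution.

**Proof:** Let $\ell_0(x)=(e^Tx-1)/n$. Choose $\beta\in(0,1)$ with $\beta\ell_k(x^k)\le\delta_0$ for all $k$. In the space of affine functions, take the polygonal path through

$$\ell_0,\ \ -1,\ \ \beta\ell_1,\ \ell_1,\ \beta\ell_1,\ \ \beta\ell_2,\ \ell_2,\ \beta\ell_2,\ \ \dots,\ \ \beta\ell_N,\ \ell_N.$$

Parametrize it smoothly by $[0,1]$, with all derivatives vanishing at the corners. This defines $f$ and $g$ through (1). Take $t_1=0$. Then $P_1$ is the unit simplex and $x^{N+1}$ is feasible, so the program is normalized.

The functions $\ell_0$, $-1$, and $\beta\ell_i$ are at most $\delta_0$ at every $x^j$, and so are their convex combinations. Every other function on the path has the form $\beta'\ell_i$ with $0<\beta'\le1$. By (3), the admissible constraints at $x^k$, $k\le N$, are thus positive multiples of $\ell_k$, and they include $\ell_k$. The claim follows from (F1) by induction. □

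Note that, in both constructions below, all cuts are nonincreasing along a common nonzero direction in $R^n_+$. A starting point $t_1$ beyond the first segment of the path then gives an unbounded $P_1$. The constraints on the first segment hold at all the iterates. Hence every starting point allowed by (A1) gives the same iterates.

It is convenient to describe chains in other coordinates. We give a cone $\{\omega_1\ge0,\dots,\omega_n\ge0\}$, where the $\omega_i$ form a system of affine coordinates, and an objective $h$ that is uniquely minimized over the cone at its apex. The $\omega_i$ then serve as the variables $x_i$.

## 3 Example in Two Variables

In the $(y,h)$-plane, let $y_k=(-2)^k$ and $p_k=(y_k,y_k^2)$. Define the *chords*

$$\chi_{i,j}(y,h)=(y_i+y_j)y-y_iy_j-h,\qquad\text{so that}\quad \chi_{i,j}(p_k)=-(y_k-y_i)(y_k-y_j). \tag{4}$$

Since $y_i$ is the midpoint of $y_{i+1}$ and $y_{i+2}$,

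$$\chi_{i+1,i+2}(p_k)=9y_i^2-(y_k-y_i)^2. \tag{5}$$

This is largest exactly at $k=i$. It vanishes for $k=i+1,i+2$ and is negative for $k\ge i+3$.

Table 1: Values of $\chi_{i+1,i+2}(p_k)/(9y_i^2)$

| $k-i$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|
| value | $55/64$ | $15/16$ | $3/4$ | $1$ | $0$ | $0$ | $-8$ |

**Problem 3.1:** Minimize $h$ over the cone $\chi_{1,2}\le0$, $\chi_{0,1}\le0$, with the cuts $\chi_{k+1,k+2}\le 0$ for $k=1,\dots,2L$.

The chords $\chi_{k-1,k}$ and $\chi_{k,k+1}$ vanish at $p_k$ and have slopes of opposite signs. The earlier constraints hold at $p_k$ by (5). Thus $p_k$ is the unique solution of the $k$th subproblem, and (5) gives (F2). Problem 3.1 is therefore a forced chain of length $2L$ whose data have $O(L)$ bits.

We shall also use two other consequences of (4):

$$\chi_{i,i}(p_k)<0\quad(k\ne i),\qquad \chi_{i,i+2}(p_k)<0\quad(k\ne i,\,i+2). \tag{6}$$

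## 4 Lower Bound

We show that each additional variable multiplies the length by $L$, while the data keep $O(L)$ bits.

Call a rational number *short* if its numerator and denominator are at most $2^{CL}$ in absolute value. In this section $C$ denotes constants depending only on the dimension. A bounded number of arithmetic operations preserves shortness. By Cramer's rule, a chain with short data has short points. Also, a nonzero polynomial of bounded degree with short coefficients has no root in $(0,2^{-CL}]$, for a suitable $C$.

A forced chain is *regular* if:

(F3) $e^Tc=1$, and $\ell_k(x+se)=\ell_k(x)-s$ for all $k$, $x$, and $s$;

(F4) $c^Tx-x_n$ is strictly larger at $x^{N+1}$ than at $x^1,\dots,x^N$.

Suppose that, along some direction, the objective $h$ increases at unit rate, every $\omega_i$ increases, and every cut decreases. Dividing the $\omega_i$ and the cuts by the absolute values of their rates then gives (F3). In Problem 3.1, use the direction $(0,1)$ and $\omega_2=-\chi_{0,1}=h+y-2$. The function in (F4) is $-y$ plus a constant, and it is largest at $p_{2L+1}$. Hence that chain is regular.

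**Lemma 4.1:** Let $n\ge2$. If $R^n$ contains a regular forced chain of length $N$ with short data, then $R^{n+1}$ contains one of length at least $LN$.

The new chain follows the points $p_k$ and runs a small copy of the old chain near every sixth point. Each copy needs its own sign constraints. These are installed as cuts two stages earlier, along a chord that joins the two locations.

**Proof:** *(i) Coordinates for the old chain.* Let $d=n-1$, $b_i=c_i/c_n$, and

$$s=c^Tx,\qquad z_i=x_i-s\quad(i\le d),\qquad w(z)=\sum_{i=1}^d b_iz_i.$$

By (F3), $x_n=s-w(z)$ and $\ell_j(x)=\psi_j(z)-s$ for affine functions $\psi_j$. The old chain minimizes $s$ subject to

$$w(z)\le s,\qquad -z_i\le s\quad(i\le d), \tag{7}$$

and to the successive cuts $\psi_j(z)\le s$. By (F4), there is a short $M>0$ such that

$$Mw(z)-3s\ \text{ is strictly larger at the last old point than at the others.} \tag{8}$$

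*(ii) Auxiliary programs.* Let $\eta=\min_i b_i/(2\max_i b_i)$, and put

$$\zeta_1=z_1+R,\qquad \zeta_i=z_i+\eta z_{i-1}+R\quad(2\le i\le d).$$

Here $R>0$ is short and so large that $\zeta>0$ at all the old points. For $0\le j\le d$ and $\kappa\ge0$, consider

$$(I_j)\qquad \min\ \xi\quad\text{s.t.}\quad w(z)\le\xi,\quad \zeta(z)\ge0,\quad z_i+\tfrac83\kappa\xi\ge0\ \ (i\le j).$$

Define $\nu_d=b_d$ and $\nu_i=b_i-\eta\nu_{i+1}$. These numbers are positive, and

$$w(z)=\sum_{i<j}b_iz_i+\nu_jz_j+\sum_{i>j}\nu_i(\zeta_i-R), \tag{9}$$

where the first two terms are absent for $j=0$.

First let $\kappa=0$. By (9), the unique solution $q^j$ of $(I_j)$ is given by $\xi=w(z)$, $z_i=0$ for $i\le j$, and $\zeta_i=0$ for $i>j$. These $d+1$ active constraints are independent and have positive multipliers. The remaining constraints hold strictly.

At $q^j$ we have $z_{j+1}=-R$ if $j<d$, and $-R<z_i<0$ for $i>j+1$. In particular, $q^j$ is infeasible for $(I_{j+1})$, so $w$ increases strictly along $q^0,\dots,q^d$.

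For small $\kappa>0$, the same bases give the unique solutions, still denoted by $q^j$. By continuity:

(a) for $j<d$, the function $-(z_{j+1}+\frac83\kappa\xi)$ is positive at $q^j$, and strictly larger there than at $q^0,\dots,q^{j-1}$;

(b) the function $\frac32w(z)-3\kappa\xi$ is strictly larger at $q^d$ than at $q^0,\dots,q^{d-1}$.

By Cramer's rule, all the requirements on $\kappa$ are sign conditions on polynomials of bounded degree with short coefficients. We may therefore fix a short $\kappa>0$ that meets them.

*(iii) The new chain.* The variables are $(z,y,h)\in R^{n+1}$, and the objective is $h$. Congruences below are modulo 6. Let $m_k=0$ for odd $k$, and let $m_k=\frac32\kappa,\ \frac32,\ M$ for $k\equiv0,2,4$, respectively. For a small $\varepsilon>0$, define

$$\begin{aligned}
G_k&=\chi_{k+1,k+2}+\varepsilon m_kw(z),\\
W_{k,i}&=\chi_{k,k+2}-\tfrac94\varepsilon z_i &&(k\equiv2,\ 1\le i\le d),\\
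D_{k,j}&=\chi_{k,k}+3\varepsilon\psi_j(z) &&(k\equiv4,\ 1\le j\le N).
\end{aligned}$$

The initial cone is $\zeta\ge0$, $G_0\le0$, $G_{-1}\le0$. The cuts come in stages $k=1,\dots,6L$. Stage $k$ first adds $W_{k,1},\dots,W_{k,d}$ if $k\equiv2$, or $D_{k,1},\dots,D_{k,N}$ if $k\equiv4$. Every stage ends by adding $G_k$. There are at least $LN$ cuts in total.

A subproblem belongs to stage $k$ if it contains $G_{k-1}$ but not $G_k$. The last subproblem belongs to stage $6L+1$.

*(iv) Verification of (F1).* Fix a subproblem of stage $k$. Call a constraint *local* if it is one of $\zeta_i\ge0$ or if its chord vanishes at $p_k$. By (5) and (6), the chords of all its other constraints are negative at $p_k$. Substitute

$$y=y_k+\varepsilon r/y_k,\qquad h=y_k^2+\varepsilon s. \tag{10}$$

If a chord $\chi$ has slope $ay_k$, then a function $\chi+\varepsilon\pi(z)$ becomes

$$\chi(p_k)+\varepsilon\,(ar-s+\pi(z)). \tag{11}$$

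Table 2 lists all the cuts that can be local, together with $G_k$.

Table 2: Values of $a$ at stage $k$

| function | $G_{k-1}$ | $G_{k-2}$ | $W_{k,i}$ | $W_{k-2,i}$ | $D_{k,j}$ | $G_k$ |
|---|---|---|---|---|---|---|
| $a$ | $-1$ | $1/2$ | $5$ | $5/4$ | $2$ | $2$ |

The local program minimizes $s$ subject to the local constraints. It does not depend on $\varepsilon$, and we show that it has a unique solution $(z,r,s)$.

For odd $k$, its constraints are $\zeta\ge0$, $m_{k-1}w(z)\le r+s$, and $r\le2s$. By (9) with $j=0$, the unique solution has $\zeta=0$, $3s=m_{k-1}w(z)$, and $r=2s$.

For even $k$, the constraint $G_{k-1}\le0$ reads $r\ge-s$, and every other local cut has $a>0$. Eliminating $r$ leaves $\zeta\ge0$ and the inequalities $\pi(z)\le(1+a)s$. At an optimum one of the latter is tight, which forces $r=-s$. There are three cases.

- If $k\equiv0$, the only such inequality is $Mw(z)\le\frac32s$. The solution is unique and has $\zeta=0$.
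- If $k\equiv2$, the inequalities are $\kappa w(z)\le s$ and $z_i+\frac83s\ge0$ for the cuts $W_{k,i}$ already added. With $s=\kappa\xi$, the local programs are $(I_0),\dots,(I_d)$.
- If $k\equiv4$, the cuts $G_{k-2}$ and $W_{k-2,i}$ give exactly (7), and $D_{k,j}$ gives $\psi_j(z)\le s$. Since $\zeta>0$ at the old points, the solutions are the old points, in order.

For small $\varepsilon$, the local solution satisfies all the other constraints by (11). It is therefore the unique solution of the subproblem.

*(v) Verification of (F2).* The points of stage $k$ have $(y,h)=p_k+O(\varepsilon)$. By (6), the cuts $W_{k,i}$ and $D_{k,j}$ are negative at all points of earlier stages. By (5), $G_k$ is positive at the points of stage $k$, and larger there than at all points of earlier stages.

It remains to compare points within one stage. Only the stages $k\equiv2,4$ have several points, and there $r=-s$. For $k\equiv2$, formula (11) gives

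$$W_{k,i}=-\tfrac94\varepsilon\left(z_i+\tfrac83\kappa\xi\right),\qquad G_k=9y_k^2+\varepsilon\left(\tfrac32w(z)-3\kappa\xi\right),$$

so (a) and (b) apply. For $k\equiv4$, it gives

$$D_{k,j}=3\varepsilon(\psi_j(z)-s),\qquad G_k=9y_k^2+\varepsilon(Mw(z)-3s),$$

so (F2) for the old chain and (8) apply.

*(vi) Regularity and size.* Along the direction $(z,y,h)=(e,0,1)$, every $\zeta_i$ increases. For small $\varepsilon$, all the functions $G_k$, $W_{k,i}$, and $D_{k,j}$ decrease. This gives (F3) after scaling. Take $-G_{-1}=h+y-2$ as the last coordinate. The function in (F4) is then $-y$ plus a constant, and it is largest at the single point of stage $6L+1$.

By (10) and (11), every requirement on $\varepsilon$ has the form $A+\varepsilon B>0$, with $A$ and $B$ short and $A>0$. Hence $\varepsilon=2^{-CL}$ meets all of them for a large integer $C$, and the new data are short. □

**Theorem 4.1:** For each $n\ge2$ there is $\gamma_n>0$ with the following property. For every sufficiently small $\delta>0$, there is a normalized program in $n$ variables, with $T=[0,1]$ and $C^\infty$ data, on which every run has length at least $\gamma_n\log^{n-1}(1/\delta)$. All the subproblems in these runs have unique optimal solutions.

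**Proof:** Problem 3.1 and Lemma 4.1 give a forced chain of length at least $L^{n-1}$ with short data. Scale the variables by a short factor so that $e^Tx^k<1$ for all $k$. Put

$$\mu_k=\max\{\ell_k(x^k)/2,\ \ell_k(x^1),\dots,\ell_k(x^{k-1})\}.$$

This number is short, and $0<\mu_k<\ell_k(x^k)$. The cuts $\delta\ell_k/\mu_k$ satisfy (3) with $\delta_0=\delta_1=\delta$, and their gradients have norm at most $\delta2^{CL}$. Take $L=\lfloor C^{-1}\log(1/\delta)\rfloor$ and apply Lemma 2.1. □

Note that this program is equivalent to a finite linear program. With $\delta=0$, some single-cut run on it therefore has length at most $n$.

## 5 Upper Bound

Let $Q=\{x\mid \ell_t(x)\le\delta,\ \forall t\in T\}$ be the set of points that pass the stopping test. We consider two rules.

**Guided rule:** Let $u^k$ be the $\prec$-least point of $P_k\cap Q$. Add one admissible $t$ with $\ell_t(u^k)\ge\delta/2$.

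**Full rule:** Add all admissible points.

Both rules may require the solution of semi-infinite programs. They serve to identify the best possible number of iterations.

The guided rule is well defined on a normalized program. The set $P_k\cap Q$ is compact and nonempty. If $x^k\notin Q$, then $x^k\prec u^k$. Take a point $u'\ne u^k$ on the segment $[u^k,x^k]$ with $\|u'-u^k\|\le\delta/2$. Since $u'\in P_k$ and $u'\prec u^k$, some $t$ has $\ell_t(u')>\delta\ge\ell_t(u^k)$. This $t$ satisfies $\ell_t(x^k)>\delta$ and $\ell_t(u^k)\ge\delta/2$.

The first lemma accounts for the exponent $n-1$.

**Lemma 5.1:** Let $K\subset R^n$ be compact and convex, and let $P$ be the solution set of a family of affine inequalities $\ell\le0$. Suppose that $u,p\in P$ satisfy

$$u\notin\operatorname{conv}(K\cup\{p\}),\qquad \operatorname{conv}(K\cup\{u\})\cap P=\{u\}.$$

Then some subfamily of at most $n-1$ inequalities has no solution in $K$.

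**Proof:** Let $H$ be a hyperplane that strictly separates $u$ from $\operatorname{conv}(K\cup\{p\})$. The compact convex set $K'=H\cap\operatorname{conv}(K\cup\{u\})$ misses $P$. By compactness and Helly's theorem in $H$, some $n$ or fewer of the sets $K'$ and $H\cap\{\ell\le0\}$ have empty intersection. One of them must be $K'$, because $H$ meets the segment $[u,p]\subset P$.

Thus at most $n-1$ inequalities exclude all of $K'$. If a point of $K$ satisfied them, so would the segment joining it to $u$, and this segment meets $K'$. □

The volume count in the next proof is of the kind used to bound the eluder dimension of linear functions (Ref. 16).

**Lemma 5.2:** Let $n\ge2$ and $0<\delta\le1$, and let $u^1,\dots,u^N$ lie in the unit ball. For $i<N$, let $A_i$ be a family of affine functions $\ell$ with $\|\nabla\ell\|\le1$ and

$$\ell(u^j)\le\delta\ \ (j\le i),\qquad \ell(u^i)\ge\delta/2,\qquad \ell(u^j)\le0\ \ (j>i). \tag{12}$$

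Suppose that, for each $k=2,\dots,N$, some $n-1$ or fewer members of $A_1\cup\dots\cup A_{k-1}$ have a positive maximum at every point of $\operatorname{conv}\{u^1,\dots,u^{k-1}\}$. Then $N\le nJ^{n-1}$, where

$$J=(1+12n)^n\left(1+n2^n\log(2/\delta)\right).$$

**Proof:** Call an index $i\ge s$ *$s$-thin* if some $\ell\in A_i$ satisfies $\ell(u^j)\ge-(n-1)\delta$ for $s\le j\le i$. We claim that, for each $s$, at most $J$ indices are $s$-thin.

List these indices as $i_1<i_2<\cdots$, and put $v_a=u^{i_a}-u^s$. Let $Z_a$ be the convex hull of $\pm v_1,\dots,\pm v_a$ and the ball of radius $\delta$ about the origin. Let $\|\cdot\|_a$ be the norm with unit ball $Z_a$.

The function $\ell$ that makes $i_a$ thin satisfies $|\nabla\ell^Tv|\le n\delta$ on $Z_a$. By (12), it also satisfies $\nabla\ell^T(v_a-v_b)\ge\delta/2$ for $b>a$. Hence

$$\|v_a-v_b\|_a\ge1/(2n)\qquad(b>a). \tag{13}$$

Divide the list into consecutive groups. A group that starts at $a$ continues as long as $v_b\in3Z_a$. Since the bodies $Z_b$ increase, (13) shows that the members of this group are $1/(2n)$-separated in $\|\cdot\|_a$. Comparing volumes, the group has at most $(1+12n)^n$ members.

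If the next group starts at $b$, then $Z_b$ contains the disjoint sets $Z_a$ and $(Z_a+v_b)/2$. Its volume is thus at least $1+2^{-n}$ times that of $Z_a$. All the bodies lie between the balls of radii $\delta$ and $2$, and $\log(1+2^{-n})\ge2^{-n}$. There are therefore at most $1+n2^n\log(2/\delta)$ groups, which proves the claim.

Now fix $k\ge2$. By the minimax theorem, there is a combination $\sum\lambda_\ell\ell$, with positive weights, of at most $n-1$ members of $A_1\cup\dots\cup A_{k-1}$ that is positive at $u^1,\dots,u^{k-1}$.

Given $s\le k-1$, delete the terms that come from $A_1,\dots,A_{s-1}$. By (12), the remaining sum is positive at $u^s,\dots,u^{k-1}$. Let $\ell\in A_i$ be a remaining function of largest weight. The other functions are at most $\delta$ at these points, so $\ell\ge-(n-1)\delta$ there. Thus $i$ is $s$-thin.

Start with $s=1$, and repeat with $s=i+1$ until $i=k-1$. Each repetition deletes a term, so this produces a sequence of at most $n-1$ indices. Given its predecessors, each index has at most $J$ possible values. The sequence determines $k$. Hence $N-1\le J+\dots+J^{n-1}$. □

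**Theorem 5.1:** Let $n\ge2$ and $0<\delta\le1$. On a normalized program, every run of the guided rule or of the full rule has length at most $nJ^{n-1}$.

**Proof:** Suppose that points are added in iterations $1,\dots,N$. We check the hypotheses of Lemma 5.2. For $2\le k\le N$, we apply Lemma 5.1 with $u=u^k$, $K=\operatorname{conv}\{u^1,\dots,u^{k-1}\}$, and $P$ defined by $A_1\cup\dots\cup A_{k-1}$.

For the guided rule, let $A_i$ consist of the cut added in iteration $i$. Then (12) holds, and $u^1\prec u^2\prec\cdots$. Take $p=x^k$. Every point of $\operatorname{conv}(K\cup\{p\})$ precedes $u^k$. Every point of $\operatorname{conv}(K\cup\{u^k\})$ other than $u^k$ precedes $u^k$ and lies in $P_1\cap Q$, so it is not in $P$. Hence Lemma 5.1 applies.

For the full rule, let $u^i=x^i$, and let $A_i$ consist of the functions $\delta\ell_t/\ell_t(x^i)$ with $t$ admissible at $x^i$. Such a $t$ was not admissible earlier, since it would then already have been added. This gives (12). Take $p=x^{k+1}$. If $t$ is admissible at $x^k$, then $\ell_t\le\delta$ on $\operatorname{conv}(K\cup\{p\})$, so this set does not contain $x^k$. Every point of $\operatorname{conv}(K\cup\{x^k\})$ other than $x^k$ precedes $x^k$ and lies in $P_1$, so it is not in $P$. Again Lemma 5.1 applies. □

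Theorems 4.1 and 5.1 together give the main result.

**Theorem 5.2:** For each fixed $n\ge2$,

$$S_n(\delta)=\Theta\left(\log^{n-1}(1/\delta)\right)\qquad\text{as }\delta\to0.$$

The worst-case length of the full rule on normalized programs has the same order.

## 6 Wide Ranges of Tolerances

The programs of Theorem 4.1 are tuned to $\delta$, and their iterates violate no constraint by more than $2\delta$. One might hope to avoid long runs by admitting cuts at a much smaller tolerance than the one used for stopping. The next theorem rules this out, with a smaller exponent but with constants independent of $n$.

**Theorem 6.1:** There is an absolute constant $\gamma>0$ with the following property. Let $n\ge6$ and $0<\delta_0\le\delta_1\le\gamma n^{-2}$, and put

$$L=\max\left\{3,\ \left\lfloor\gamma\,\frac{\log(\gamma n^{-2}/\delta_1)}{\log(4\delta_1/\delta_0)}\right\rfloor\right\}.$$

There is a normalized program in $n$ variables, with $T=[0,1]$ and $C^\infty$ data, on which every run with $\delta\in[\delta_0,\delta_1]$ has length at least $L^{\lfloor(n-1)/5\rfloor}$. Every iterate except the last violates some constraint by at least $2\delta_1$.

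**Proof:** Let $\theta=\delta_0/(4\delta_1)$. Put $\sigma=2$ if $L=3$, and $\sigma=1/\theta\ge4$ otherwise. We construct forced chains whose last variable, called the *flag*, has a special role:

(R1) $1\le\ell_k(x^k)\le2$, and $\ell_k(x^j)\le2\theta$ for $j<k$;

(R2) the flag is zero at $x^1,\dots,x^N$, and $x^{N+1}=(0,\dots,0,1)^T$;

(R3) every cut is nonincreasing in the flag, and the flag is at least 1 on the last feasible domain.

In $R^1$, the single cut $1-x$ has these properties. Given such a chain, with variables $(v,\alpha)$ and cost $c_v^Tv+c_\alpha\alpha$, we add five variables and multiply the length by at least $L$.

Redefine $y_k=(-\sigma)^k$ and $p_k=(y_k,y_k^2)$, keep the notation (4), and let

$$H_k=4\chi_{k+1,k+2}/(y_{k+2}-y_{k+1})^2.$$

Then $H_k(p_j)\le1$ for all $j$. This value is positive for $j=k$, zero for $j=k+1,k+2$, and negative for $j\ge k+3$. If $L>3$, then for $i\ge1$,

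$$-H_k(p_{k+3i})\ge\frac{4(\sigma^{3i}-\sigma^2)^2}{(\sigma^2+\sigma)^2}\ge\sigma^{6i-4}\ge\sigma^i/\theta. \tag{14}$$

The new nonnegative variables are $v$, three variables $a_0,a_1,a_2$, the coordinates $-H_{-1}$ and $-H_0$ of the $(y,h)$-plane, and a new flag $b$. Write $\alpha_k=a_{k\bmod3}/\sigma^{\lfloor k/3\rfloor}$. Stage $k=1,\dots,L$ adds the cuts

$$\ell_j(v,\alpha_k)+2\chi_{k,k}-2b,\qquad j=1,\dots,N, \tag{15}$$

followed by

$$\theta H_k+\alpha_k-b\quad\text{if }k<L,\qquad\qquad \theta(1-b)+\alpha_L\quad\text{if }k=L. \tag{16}$$

The points of stage $k$ have $(v,\alpha_k)=x^1,\dots,x^{N+1}$ in turn, with $(y,h)=p_k$, $b=0$, and the other two $a_i$ equal to zero. The final point has $b=1$ and all other nonnegative variables zero.

Consider first the values of the cuts. Within stage $k$, the cuts (15) take the old values. By (R1)–(R3), $\ell_j(v,\alpha_k)\le2$ at every listed point. Since $\chi_{k,k}(p_i)\le-1$ for $i\ne k$, the cuts (15) are nonpositive at the points of all other stages. They are also nonpositive at the final point.

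The cut (16) lies in $[1,1+\theta]$ at the last point of stage $k$. At earlier points, $\alpha_k=0$ if $L=3$, and $\alpha_k\le1/\sigma=\theta$ otherwise. The cut is therefore at most $2\theta$ there. At later points, $\alpha_k$ vanishes except in the stages $k+3i$, where it is at most $\sigma^i$. By (14) and the signs of $H_k(p_j)$, the cut is nonpositive at all later points. This proves (R1) and shows that each point is feasible for its subproblem.

Next, minimize in order $b$, then $h$, and then

$$c_v^Tv+c_\alpha(a_0+a_1+a_2). \tag{17}$$

In stage $k$, the minimum of $b$ is zero. The constraints then imply $H_{k-2}\le0$ and $H_{k-1}\le0$, so minimizing $h$ gives $(y,h)=p_k$. There the cuts (15) of stage $k$ reduce to the old cuts. By (R2) and (R3), each old point minimizes the old flag as well as the old cost. It therefore remains the unique solution when the cost of that flag is multiplied by $\sigma^{\lfloor k/3\rfloor}$. Thus the listed point is the unique result of the ordered minimization. The same holds for the final point, since the last cut forces $b\ge1$.

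The subproblems have finitely many vertices. Adding $\Lambda(h-y_1^2)+\Lambda^2b$ to (17), with $\Lambda$ large, therefore gives a positive cost vector satisfying (F1). Property (F2) follows from (R1), and (R2) and (R3) hold by construction.

Repeat this step $\lfloor(n-1)/5\rfloor$ times, and add unused variables of positive cost to reach dimension $n$. No step enlarges an old gradient entry or an old coordinate. Hence all gradient entries and all coordinates of the points are at most $E=\sigma^{CL}$ in absolute value, where $C$ is now an absolute constant.

Divide the variables by $2nE$ and multiply the cuts by $2\delta_1$. Then $e^Tx^k<1$, condition (3) holds, and the gradients have norm at most $4n^2\delta_1\sigma^{2CL}$. By the choice of $L$, this is at most 1 when $\gamma\le\min\{1/(2C),2^{-6C-2}\}$. Lemma 2.1 completes the proof. □

Note that the choice $\delta_0=\delta_1=\gamma n^{-2}$ excludes any iteration bound polynomial in $n$ and $1/\delta$, whatever the selection rule.

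## 7 Concluding Remarks

We have determined how far the choice of cuts can speed up the relaxed cutting plane method. For normalized programs in fixed dimension, with lexicographic tie-breaking, the best possible worst-case order is $\log^{n-1}(1/\delta)$. Adding all admissible constraints at once does not improve this order. The long runs are caused by the tolerance itself, since each of our examples can be solved with at most $n$ cuts when $\delta=0$.

The examples use widely varying cost coefficients, and they make no claim about typical instances. Two questions remain open. The first is whether the optimal order can be attained by a single-cut rule that avoids auxiliary semi-infinite programs. The second is the exact exponent when the stopping tolerance is a fixed multiple, greater than one, of the cutting tolerance. By Theorems 5.1 and 6.1, that exponent lies between $\lfloor(n-1)/5\rfloor$ and $n-1$.
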